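\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\begin{document}

\title[Spectral variation of a general matrix]{A short proof of Xu's bound for the spectral variation of a general matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ and $\widetilde{A}=A+E$ be complex $n\times n$ matrices. Xu bounded the $\ell^{2}$ matching distance between their spectra in terms of the Jordan structure of $A$, the trace of $E$, and the Frobenius norm of $E$ in a Jordan basis of $A$. His proof combines a refinement of Sun's extension of the Hoffman--Wielandt theorem with a series of block estimates. We give a short proof of the same bound that quotes no perturbation theorem. Apart from the Jordan form, it uses only Schur's triangularization and Birkhoff's theorem. A scalar shift removes the trace, and one cancellation shows that each Schur vector of a perturbed diagonal matrix is an approximate eigenvector of the unperturbed one. Xu's companion bounds, including those for $A$ with real spectrum, follow as well.
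\end{abstract}

\maketitle

\section{Introduction}

We write $\mathbb{C}^{n\times n}$ for the space of complex matrices of order $n$, and $I_{n}$ for the identity matrix, with columns $e_{1},\ldots,e_{n}$. The conjugate transpose, trace, and Frobenius norm of a matrix $X$ are written $X^{\ast}$, $\tr(X)$, and $\|X\|_{F}$, and $\|x\|_{2}$ is the Euclidean length of a vector $x$. For $X\in\mathbb{C}^{n\times n}$, put
\begin{equation}\label{delta}
\delta(X):=\Big\|X-\frac{\tr(X)}{n}I_{n}\Big\|_{F}=\Big(\|X\|_{F}^{2}-\frac{1}{n}|\tr(X)|^{2}\Big)^{\frac{1}{2}}.
\end{equation}

Suppose that $A$ and $\widetilde{A}=A+E$ in $\mathbb{C}^{n\times n}$ have eigenvalues $\{\lambda_{i}\}_{i=1}^{n}$ and $\{\widetilde{\lambda}_{i}\}_{i=1}^{n}$, counted with multiplicity. The distance between the two spectra is measured by
\begin{displaymath}
\mathbb{D}_{2}:=\min_{\pi}\Bigg(\sum_{i=1}^{n}\big|\widetilde{\lambda}_{\pi(i)}-\lambda_{i}\big|^{2}\Bigg)^{\frac{1}{2}},
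\end{displaymath}
where $\pi$ runs over the permutations of $\{1,\ldots,n\}$. The Hoffman--Wielandt theorem~\cite{HW} gives $\mathbb{D}_{2}\leq\|E\|_{F}$ when both matrices are normal. Assuming only that $A$ is normal, Sun~\cite[Theorem~1.1]{Sun} obtained
\begin{equation}\label{Sun}
\mathbb{D}_{2}\leq\sqrt{n}\,\|E\|_{F},
\end{equation}
and Xu and Zhang~\cite[Theorem~3.6]{XZ} sharpened this to
\begin{equation}\label{XZ}
\mathbb{D}_{2}\leq\sqrt{\|E\|_{F}^{2}+(n-1)\delta(E)^{2}}.
\end{equation}

For a general matrix $A$, fix a Jordan decomposition
\begin{equation}\label{Jordan}
Q^{-1}AQ=\diag\big(J_{1},\ldots,J_{p}\big),
\end{equation}
where $J_{k}$ is an upper triangular Jordan block of order $m_{k}$, and set
\begin{displaymath}
m=\max_{1\leq k\leq p}m_{k}\quad\text{and}\quad E_{Q}=Q^{-1}EQ.
\end{displaymath}
Song~\cite[Theorem~2.1]{Song} deduced from~\eqref{Sun} that
\begin{displaymath}
\mathbb{D}_{2}\leq\sqrt{n}\big(\sqrt{n-p}+1\big)\max\Big\{\|E_{Q}\|_{F}^{\frac{1}{m}},\,\|E_{Q}\|_{F}\Big\},
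\end{displaymath}
and this was refined by Li and Chen~\cite{LC}. The main theorem of Xu~\cite[Theorem~3.1]{Xu}, which improves Song's bound and contains~\eqref{XZ}, states that
\begin{equation}\label{Xu}
\mathbb{D}_{2}^{2}\leq\frac{|\tr(E)|^{2}}{n}+
\begin{cases}
n\Big(n-p+2\sqrt{n-p}\,\delta(E_{Q})+\frac{\delta(E_{Q})^{2}}{\|E_{Q}\|_{F}^{2}}\Big)\|E_{Q}\|_{F}^{\frac{2}{m}}, &\text{if $0<\|E_{Q}\|_{F}<1$},\\[4pt]
n\big(\sqrt{n-p}+\delta(E_{Q})\big)^{2}, &\text{if $\|E_{Q}\|_{F}\geq1$}.
\end{cases}
\end{equation}
(If $E=0$, the quotient is undefined and $\mathbb{D}_{2}=0$.)

In this paper, we give a short proof of~\eqref{Xu} that assumes none of the estimates above. It rests on three observations.
\begin{enumerate}
\item[(i)] Under any matching, the eigenvalue differences have mean $\tr(E)/n$. The trace term in~\eqref{Xu} therefore splits off exactly, and no inequality has to keep track of it.
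\item[(ii)] If a diagonal matrix is perturbed by $G$, then each Schur vector of the result is an approximate eigenvector of the diagonal matrix, with residual at most $\|G\|_{F}$. The factor $n$ counts these vectors.
\item[(iii)] The usual scaling of the Jordan form multiplies all the superdiagonal ones by the same number $\varepsilon$. Subtracting $\varepsilon^{2}$ times the unscaled squared norm removes them, so no block partition or cross term has to be handled.
\end{enumerate}
Remark~\ref{comp} compares this argument with the original one.

Several ingredients are borrowed. The diagonal scaling is classical, and we use it, with the same choices of $\varepsilon$, as in~\cite{Xu}; see also~\cite{Song,LC}. The use of Birkhoff's theorem is due to Hoffman and Wielandt~\cite{HW}. Comparing the rows and columns of a normal matrix in a Schur basis of its perturbation is Sun's idea~\cite{Sun}. The closest predecessor of (ii) known to us is a lemma of Li and Sun~\cite[Lemma~2.2]{LS} (see also~\cite[Lemma~2.4]{XZ}), which bounds each row of the strictly upper triangular part of a normal matrix by its strictly lower triangular part. Our contribution is the proof, not the bounds.

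Section~\ref{sec:pre} contains two lemmas, corresponding to (ii) and (iii). In Section~\ref{sec:main}, we prove~\eqref{Xu} and then read off the other bounds of~\cite{Xu}.

\section{Preliminaries}\label{sec:pre}

We use two textbook facts~\cite[Sections~2.3 and~8.7]{HJ}. \emph{Schur's theorem} says that every complex square matrix is unitarily similar to an upper triangular matrix. \emph{Birkhoff's theorem} says that every doubly stochastic matrix (a nonnegative matrix whose rows and columns all sum to $1$) is a convex combination of permutation matrices.

The first lemma is Sun's inequality~\eqref{Sun}, which we prove one Schur vector at a time.

\begin{lemma}\label{lem:diag}
Let $\Lambda=\diag(\lambda_{1},\ldots,\lambda_{n})$ and $G\in\mathbb{C}^{n\times n}$, and let $\{\mu_{i}\}_{i=1}^{n}$ be the eigenvalues of $\Lambda+G$. Then, for some permutation $\pi$,
\begin{displaymath}
\sum_{i=1}^{n}|\mu_{\pi(i)}-\lambda_{i}|^{2}\leq n\|G\|_{F}^{2}.
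\end{displaymath}
\end{lemma}

\begin{proof}
Choose a unitary $U=(u_{ij})$ such that $R=U^{\ast}(\Lambda+G)U$ is upper triangular, and number the eigenvalues so that $\mu_{j}=R_{jj}$. Fix $j$ and consider the normal matrix
\begin{displaymath}
M=U^{\ast}(\Lambda-\mu_{j}I_{n})U=(R-\mu_{j}I_{n})-U^{\ast}GU.
\end{displaymath}
In the corner formed by rows $j,\ldots,n$ and columns $1,\ldots,j$, the matrix $R-\mu_{j}I_{n}$ vanishes, so $M$ agrees there with $-U^{\ast}GU$. Every other entry of the first $j$ columns of $M$ lies in the first $j-1$ rows. Hence
\begin{displaymath}
\sum_{k\leq j}\|Me_{k}\|_{2}^{2}\leq\|G\|_{F}^{2}+\sum_{k<j}\|M^{\ast}e_{k}\|_{2}^{2}.
\end{displaymath}
By normality, $\|Me_{k}\|_{2}=\|M^{\ast}e_{k}\|_{2}$. The terms with $k<j$ cancel, leaving
\begin{equation}\label{residual}
\sum_{i=1}^{n}|u_{ij}|^{2}|\lambda_{i}-\mu_{j}|^{2}=\|Me_{j}\|_{2}^{2}\leq\|G\|_{F}^{2}.
\end{equation}
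Since $(|u_{ij}|^{2})$ is doubly stochastic, Birkhoff's theorem gives
\begin{equation}\label{Birkhoff}
\min_{\pi}\sum_{i=1}^{n}|\mu_{\pi(i)}-\lambda_{i}|^{2}\leq\sum_{i,j=1}^{n}|u_{ij}|^{2}|\lambda_{i}-\mu_{j}|^{2},
\end{equation}
and the right-hand side is at most $n\|G\|_{F}^{2}$ by~\eqref{residual}.
\end{proof}

Now write the Jordan form~\eqref{Jordan} as $\Lambda+N$, where $\Lambda=\diag(\lambda_{1},\ldots,\lambda_{n})$ and $N$ consists of the $n-p$ superdiagonal ones. For $0<\varepsilon\leq1$, let
\begin{displaymath}
T=\diag(t_{1},\ldots,t_{n}):=\diag\big(1,\varepsilon,\ldots,\varepsilon^{m_{1}-1},\ \ldots,\ 1,\varepsilon,\ldots,\varepsilon^{m_{p}-1}\big).
\end{displaymath}
The second lemma controls the effect of this scaling. For $\tr(F)=0$ it is the bound of~\cite[Lemma~2.3]{Xu}.

\begin{lemma}\label{lem:scale}
For every $F\in\mathbb{C}^{n\times n}$,
\begin{displaymath}
\|T^{-1}(N+F)T\|_{F}^{2}\leq\varepsilon^{2}\big(\sqrt{n-p}+\|F\|_{F}\big)^{2}+\big(\varepsilon^{2-2m}-\varepsilon^{2}\big)\|F\|_{F}^{2}.
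\end{displaymath}
\end{lemma}

\begin{proof}
The map $X\mapsto T^{-1}XT$ multiplies the $(i,j)$ entry by $t_{j}/t_{i}$. This factor is at most $\varepsilon^{1-m}$, and it equals $\varepsilon$ wherever $N_{ij}\neq0$. Therefore
\begin{displaymath}
\|T^{-1}(N+F)T\|_{F}^{2}-\varepsilon^{2}\|N+F\|_{F}^{2}=\sum_{i,j=1}^{n}\bigg(\frac{t_{j}^{2}}{t_{i}^{2}}-\varepsilon^{2}\bigg)|F_{ij}|^{2}\leq\big(\varepsilon^{2-2m}-\varepsilon^{2}\big)\|F\|_{F}^{2}.
\end{displaymath}
Finally, $\|N+F\|_{F}\leq\sqrt{n-p}+\|F\|_{F}$ by the triangle inequality.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section, we abbreviate
\begin{displaymath}
\delta=\delta(E_{Q}),\qquad b=n-p+2\sqrt{n-p}\,\delta,\qquad\Phi(\varepsilon)=b\,\varepsilon^{2}+\delta^{2}\varepsilon^{2-2m}.
\end{displaymath}
Thus $\Phi(\varepsilon)$ is the bound in Lemma~\ref{lem:scale} when $\|F\|_{F}=\delta$.

\begin{theorem}\label{main}
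Let $A\in\mathbb{C}^{n\times n}$ have the Jordan decomposition~\eqref{Jordan}, and let $\widetilde{A}=A+E$ with $E\in\mathbb{C}^{n\times n}$. Then
\begin{equation}\label{param}
\mathbb{D}_{2}^{2}\leq n\,\Phi(\varepsilon)+\frac{1}{n}|\tr(E)|^{2}\qquad\text{for all $0<\varepsilon\leq1$}.
\end{equation}
In particular, \eqref{Xu} holds whenever $E\neq0$.
\end{theorem}

\begin{proof}
Let $\tau=\tr(E)/n$ and $F=E_{Q}-\tau I_{n}$, so that $\|F\|_{F}=\delta$ by~\eqref{delta}. For any permutation $\pi$, the numbers $\widetilde{\lambda}_{\pi(i)}-\lambda_{i}$ have mean $\tau$, and hence
\begin{equation}\label{mean}
\sum_{i=1}^{n}\big|\widetilde{\lambda}_{\pi(i)}-\lambda_{i}\big|^{2}=\sum_{i=1}^{n}\big|(\widetilde{\lambda}_{\pi(i)}-\tau)-\lambda_{i}\big|^{2}+n|\tau|^{2}.
\end{equation}
The numbers $\widetilde{\lambda}_{i}-\tau$ are the eigenvalues of
\begin{displaymath}
T^{-1}Q^{-1}(\widetilde{A}-\tau I_{n})QT=\Lambda+G,\quad\text{where}\quad G=T^{-1}(N+F)T.
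\end{displaymath}
By Lemmas~\ref{lem:diag} and~\ref{lem:scale}, some $\pi$ makes the last sum in~\eqref{mean} at most $n\|G\|_{F}^{2}\leq n\,\Phi(\varepsilon)$. This proves~\eqref{param}. The two cases of~\eqref{Xu} are the choices $\varepsilon=\|E_{Q}\|_{F}^{1/m}$ and $\varepsilon=1$, since
\begin{displaymath}
\Phi\Big(\|E_{Q}\|_{F}^{\frac{1}{m}}\Big)=\bigg(b+\frac{\delta^{2}}{\|E_{Q}\|_{F}^{2}}\bigg)\|E_{Q}\|_{F}^{\frac{2}{m}}\quad\text{and}\quad\Phi(1)=\big(\sqrt{n-p}+\delta\big)^{2}.\qedhere
\end{displaymath}
\end{proof}

\begin{remark}\label{comp}
The proof in~\cite{Xu} has two parts. The first is the quoted bound~\eqref{XZ}. Its proof in~\cite{XZ} uses Sun's weighted identity for the entries of a normal matrix, a resulting comparison of the two triangular parts, a bound for the off-diagonal part in terms of $\delta(\cdot)$, and the Hoffman--Wielandt theorem. Here these give way to the cancellation leading to~\eqref{residual}, the Birkhoff step~\eqref{Birkhoff}, and the identity~\eqref{mean}.

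The second part, \cite[Lemma~2.3]{Xu}, expands a squared norm into three terms and partitions $E_{Q}$ into $p^{2}$ blocks. It then splits the diagonal blocks into diagonal and triangular parts, and estimates the quadratic term and the cross term separately, each with its own correction for the trace. Here it is replaced by the single display in the proof of Lemma~\ref{lem:scale}.
\end{remark}

Other values of $\varepsilon$ give the next two theorems of~\cite{Xu}.

\begin{theorem}\label{variants}
In the setting of Theorem~{\rm\ref{main}}, each of the following bounds holds under the condition shown:
\begin{equation}\label{var}
\mathbb{D}_{2}^{2}\leq\frac{|\tr(E)|^{2}}{n}+
\begin{cases}
n(b+1)\,\delta^{\frac{2}{m}}, &\text{if $\delta<1$},\\[2pt]
nm\big(\frac{b}{m-1}\big)^{1-\frac{1}{m}}\delta^{\frac{2}{m}}, &\text{if $b>(m-1)\delta^{2}$},\\[2pt]
n\big(\sqrt{n-p}+\delta\big)^{2}, &\text{in all cases}.
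\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The second condition forces $m>1$, because $m=1$ gives $p=n$ and $b=0$. If $\delta>0$, apply~\eqref{param} with $\varepsilon^{2m}$ equal to $\delta^{2}$, $(m-1)\delta^{2}/b$, and $1$, respectively. If $\delta=0$, let $\varepsilon\to0$ in~\eqref{param} to get $\mathbb{D}_{2}^{2}\leq|\tr(E)|^{2}/n$.
\end{proof}

\begin{example}
The standard extremal example for~\eqref{Sun}, after a shift, gives equality in~\eqref{Xu}. Let $n\geq2$ and $\tau\in\mathbb{C}$, and take
\begin{displaymath}
A=e_{n}e_{1}^{\ast}+\sum_{i=1}^{n-1}e_{i}e_{i+1}^{\ast}\quad\text{and}\quad E=\tau I_{n}-e_{n}e_{1}^{\ast}.
\end{displaymath}
The eigenvalues of $A$ are the $n$th roots of unity, and those of $\widetilde{A}$ all equal $\tau$. Thus $\mathbb{D}_{2}^{2}=n+n|\tau|^{2}$. With $Q$ unitary, we have $p=n$ and $\|E_{Q}\|_{F}\geq\delta=1$, so the right-hand side of~\eqref{Xu} has the same value.
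\end{example}

The last three theorems of~\cite{Xu} concern matrices $A$ with real eigenvalues. For these, we replace~\eqref{residual} by a symmetry argument that goes back to Kahan~\cite{Kahan}.

\begin{theorem}\label{real}
In the setting of Theorem~{\rm\ref{main}}, suppose that all eigenvalues of $A$ are real. Then
\begin{displaymath}
\mathbb{D}_{2}^{2}\leq2\,\Phi(\varepsilon)+\frac{1}{n}|\tr(E)|^{2}\qquad\text{for all $0<\varepsilon\leq1$}.
\end{displaymath}
Consequently, the leading factor $n$ in each case of~\eqref{Xu} and~\eqref{var} can be replaced by $2$.
\end{theorem}

\begin{proof}
In the notation of the proof of Lemma~\ref{lem:diag}, let $Y=U^{\ast}\Lambda U-\diag(\mu_{1},\ldots,\mu_{n})$. The right-hand side of~\eqref{Birkhoff} is $\|UY\|_{F}^{2}=\|Y\|_{F}^{2}$. On and below the diagonal, $Y$ agrees with $-U^{\ast}GU$. Since $\Lambda$ is real, we also have $|Y_{ij}|=|Y_{ji}|$. Hence $\|Y\|_{F}^{2}\leq2\|G\|_{F}^{2}$, and Lemma~\ref{lem:diag} holds with $2$ in place of $n$. The proofs of Theorems~\ref{main} and~\ref{variants} now apply unchanged.
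\end{proof}

\begin{remark}
The estimate~\eqref{residual} also yields the refinement of~\eqref{Sun} due to Li and Sun~\cite{LS}. Suppose that $\Lambda+G$ has $s\geq1$ orthonormal eigenvectors, as it does when it is unitarily similar to a direct sum of $s$ blocks. We may take them as the first $s$ columns of $U$. For $j\leq s$, the left-hand side of~\eqref{residual} then equals $\|GUe_{j}\|_{2}^{2}$, and these $s$ terms together contribute at most $\|G\|_{F}^{2}$. The factor $n$ in Lemma~\ref{lem:diag} thus drops to $n-s+1$. The same is true of the factor multiplying $\Phi(\varepsilon)$ in~\eqref{param}, for any $\varepsilon$ such that $T^{-1}Q^{-1}\widetilde{A}QT$ has $s$ orthonormal eigenvectors.
\end{remark}

\end{document}
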